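# A Near-Linear-Time Algorithm to Solve the Airplane Refueling Problem with Few Airplane Types: the Concave Search Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** The airplane refueling problem asks in which order $n$ airplanes, which can pass fuel to each other, should drop out so that the last one flies farthest. The problem is NP-hard. We consider fleets with $k$ airplane types, whose tank volumes, consumption rates and multiplicities are $B$-bit integers. We prove that all optimal orders lie in $2^{O(k)}$ polytopes on which the flight distance is concave. This leads to the concave search algorithm, which has two steps. The first step lists $2^{O(k)}$ orders, including every optimal one, in time $k^{O(k)}B^{O(1)}$. The second step selects an optimal order in time $2^{O(k)}\widetilde O(nB)$. Hence the problem is fixed-parameter tractable in $k$, and it is solved exactly in time $n^{1+o(1)}B^{O(1)}$ once $n$ passes an inflection point $N=k^{O(k)}$. We also prove that the problem is W[1]-hard when the parameter is only the number of distinct consumption rates, of distinct tank volumes, or of distinct single flight distances. Any two of these three parameters together make it fixed-parameter tractable.

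## 1 Introduction

The Airplane Refueling Problem (ARP) goes back to a puzzle of Gamow and Stern [1] and was posed in general form by Woeginger [2]. Airplane $A_j$, $1\le j\le n$, holds $v_j$ units of fuel and burns $c_j$ units per kilometer. All airplanes take off together. Any of them may hand its remaining fuel to the others and drop out. The task is to choose the drop-out order that takes the last airplane farthest.

Earlier research concerns dominance rules, approximation and complexity. Vásquez [3] showed that local precedence implies global precedence, and Li et al. [4] enumerated the orders that obey this rule. Gamzu and Segev [5] gave a polynomial-time approximation scheme. Gmeiner and Schulz [6] related ARP to block stacking and robust appointment scheduling. Recently Harks [7] proved that ARP is NP-complete.

Cui and Li [8] proposed the sequential search algorithm (SSA), which inspects all *sequential feasible solutions*. They argued that its running time becomes polynomial when $n$ exceeds an *inflection point* $N$, with a degree that grows with $N$. By [7], no polynomial bound holds for all fleets unless P = NP. Their argument for a constant $N$ assumes that the single flight distances $v_j/c_j$ lie in a fixed interval and that airplanes with nearly equal distances are identical. This assumption bounds the number $k$ of airplane types. However, SSA may then still inspect $(n/k)^{k-1}$ orders (Section 7), and dynamic programming over groups of identical jobs [9] has up to $(n/k+1)^k$ states. Is there an inflection point beyond which the degree does not depend on the fleet at all?

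We prove that there is, and that the degree is $1+o(1)$. Our concave search algorithm (CSA) reduces the fleet to $2^{O(k)}$ candidate orders, however large $n$ is. For fixed $k$ this reduction is polynomial even in the high-multiplicity encoding [10], where the number of airplanes of each type is written in binary. We also show that the number of types cannot be replaced by the number of distinct rates, volumes or single flight distances, unless FPT = W[1].

Convex integer programming has been used in parameterized scheduling before [11]. The difficulty here is that the flight distance is not a concave function, and our main step is to show that it is concave wherever an optimum can occur. A classification of the same shape is known for the weighted number of tardy jobs [12, 13]. Our lower bounds use the quadratic expansion and the long separator job of Harks [7], together with a new gadget that has only two job lengths. We take terminology from [8] but use none of its theorems.

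## 2 Preliminary

All $v_j$ and $c_j$ are positive integers, and $r_j=v_j/c_j$ is the *single flight distance*. A *type* is a pair $(v,c)$. The fleet has $n_a$ airplanes of type $a$ for $1\le a\le k$, where $k\ge2$. The numbers $v_a,c_a,n_a$ have at most $B$ bits, and $W=\sum_a n_ac_a$. We do not distinguish orders that differ by permuting airplanes of the same type. The notation $\widetilde O$ hides logarithmic factors.

We write an order $\pi$ in reverse drop-out order, so that its first airplane flies farthest. Let $\mathcal C_j$ be the total consumption rate of the airplanes preceding $A_j$, and let $t_j=\mathcal C_j+c_j$. The flight distance is

$$S_\pi=\sum_{j}\frac{v_j}{t_j}.\tag{1}$$

The *relative distance factor* is $\varphi_j(t)=r_j/(c_j+t)$. If $A_i$ immediately precedes $A_j$, exchanging them decreases $S_\pi$ by

$$\frac{c_ic_j}{\mathcal C_i+c_i+c_j}\bigl(\varphi_i(\mathcal C_i)-\varphi_j(\mathcal C_i)\bigr).\tag{2}$$

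An order is a *sequential feasible solution* if, whenever $A_i$ precedes $A_j$, we have $\varphi_i\ge\varphi_j$ at $\mathcal C_i$ or at $\mathcal C_j$.

The algorithm uses two known theorems.

**Theorem 1** (Vásquez [3]; see also [4, Theorem 1]). *If $A_i$ precedes $A_j$ in an optimal order, then $\varphi_i(t)\ge\varphi_j(t)$ for some $t\in[\mathcal C_i,\mathcal C_j-c_i]$.*

**Theorem 2.** *Let a convex body in $\mathbb R^d$, contained in the ball of radius $R$ about the origin, be given by a separation oracle. One can find an integer point in it, or decide that there is none, in deterministic time $(2d)^{O(d)}(\log R)^{O(1)}$ [14, 15]. A randomized algorithm does so with high probability in time $(\log 2d)^{O(d)}(\log R)^{O(1)}$ [16, Theorem 5].*

## 3 Overall strategy

**Definition 1.** A problem is **fixed-parameter tractable** (FPT) in a parameter $\kappa$ if every instance $I$ can be solved in time $f(\kappa)|I|^{O(1)}$ for a computable function $f$.

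A W[1]-hard problem is not FPT unless FPT = W[1]. The Exponential Time Hypothesis (ETH) states that 3-SAT has no subexponential-time algorithm.

**Definition 2.** A **run** of an order is a maximal block of consecutive airplanes of one type. It is **long** if it has at least $500$ airplanes, and **short** otherwise.

We address two questions. Is ARP fixed-parameter tractable in the number of types? Would a weaker restriction on the fleet suffice?

The first answer is yes. An optimal order has fewer than $2k$ runs. After guessing their types and the lengths of the short runs, we are left with fewer than $2k$ integer variables. The flight distance is then a sum of functions of one variable, one for each pair of consecutive long runs. Each of these functions is concave wherever no airplane gains by moving one or two places later. Theorem 2 then applies.

The second answer is no, for each of the three natural relaxations and assuming FPT $\ne$ W[1]. Airplanes that agree in only one of $c$, $v$ and $r$ can simulate an arbitrary function of an integer variable.

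Section 4 proves the structural results, Section 5 gives the algorithm, and Section 6 gives the lower bounds. Section 7 contains two examples.

## 4 Runs and the concavity of the flight distance

### 4.1 The runs of an optimal order

The *word* of an order is the sequence of the types of its runs.

**Lemma 1.** *Every optimal order has at most $2k-1$ runs. Its word belongs to a list of $2^{O(k)}$ words that can be computed in time $2^{O(k)}B^{O(1)}$.*

*Proof.* Consider a block of an optimal order that consists of all airplanes whose types lie in a set $X$. Initially this is the whole order. Let $a\in X$ have the least consumption rate. All ties are broken by index.

For $b\in X\setminus\{a\}$, the ratio $\varphi_b/\varphi_a$ is either strictly increasing or a constant different from $1$. Hence $T_b=\{t\ge0:\varphi_b(t)>\varphi_a(t)\}$ is closed upwards. By Theorem 1, an airplane of type $b$ precedes an airplane $A_j$ of type $a$ if and only if $\mathcal C_j\in T_b$.

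Sort $X\setminus\{a\}$ by decreasing $T_b$. The word of the block then has the form $Y_0\,a\,Y_1\cdots a\,Y_m$. Here $Y_1,\dots,Y_{m-1}$ are nonempty, and the $Y_i$ use consecutive disjoint segments of the sorted list. Each nonempty $Y_i$ is again the word of a block of the kind considered. If $p$ of them are nonempty, then $m\le p+1$. By induction, the word has length at most $2(|X|-1)-p+m\le2|X|-1$.

Encode the word recursively as $[\,\mathrm{code}(Y_0)*\cdots*\mathrm{code}(Y_m)\,]$, where an empty word has an empty code. The number of bracket pairs in a code equals its number of types. The code therefore determines the segments, and hence the word. It is a string of length less than $4k$ over three symbols, and we can decode all such strings. ∎

### 4.2 Concavity between two long runs

Let $\psi$ be the digamma function and put $\Psi_j(t)=r_j\psi(1+t/c_j)$. Then

$$\Psi_j(t+c_j)-\Psi_j(t)=\frac{v_j}{t+c_j},\qquad \Psi_j''(t)=-\frac{r_j}{t^2}H\Bigl(\frac{c_j}{t}\Bigr),\tag{3}$$

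where $H(x)=2x\sum_{i\ge1}(1+ix)^{-3}$. A run of type $a$ that raises the cumulative rate from $t$ to $t'$ thus contributes $\Psi_a(t')-\Psi_a(t)$ to (1).

**Definition 3.** A **junction** is a sequence of airplanes $A_0,\dots,A_q$, not all of one type, in which $A_{q-1}$ and $A_q$ have the same type. For real $s$, put $t_j=s+c_1+\dots+c_j$ and

$$h(s)=\Psi_0(s)+\sum_{j=1}^q\frac{v_j}{t_j}-\Psi_q(t_q).$$

The value $s$ is **admissible** if $s\ge500c_0$ and the sum $\sum_{j=0}^qv_j/t_j$ cannot be increased by moving one airplane one or two places later within the junction.

We need two elementary estimates. Put $\Xi(x)=1-x+x^2/2+x^3/2$.

**Lemma 2.** *For $0<x\le1$ we have $H(x)\le\Xi(x)\le H(x)+x^3$. For $0<x\le0.1$ we have*

$$H(x)\ge0.9,\qquad H'(x)\le-0.8,\qquad 0\le H(x)+H'(x)\le x^2.$$

*Proof.* Let $\Sigma_p=\sum_{i\ge1}(1/x+i)^{-p}$. The summands are completely monotone, so the Euler–Maclaurin remainder lies between zero and the first omitted term. For some $\theta,\theta'\in[0,1]$ this gives

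$$\Sigma_3=\frac{x^2}2-\frac{x^3}2+\frac{x^4}4-\frac{\theta x^6}{12},\qquad \Sigma_4=\frac{x^3}3-\frac{x^4}2+\frac{x^5}3-\frac{\theta'x^7}6.$$

Since $H=2x^{-2}\Sigma_3$ and $H'=-4x^{-3}\Sigma_3+6x^{-4}\Sigma_4$, we obtain

$$H=1-x+x^2/2-\theta x^4/6,\qquad H'=-1+x+(\theta/3-\theta')x^3.$$

All the claims follow. ∎

**Lemma 3.** *For $x,w\in[0,1]$,*

$$(1-x+xw)(1-w)\bigl(2w+\Xi(w)\bigr)\le\Xi(x)-(w-x)^2/6.$$

*Proof.* We have $(1-w)(2w+\Xi(w))=1-w^2/2-w^4/2$. So twice the difference between $\Xi(x)$ and the left side equals

$$(w-x)^2-x(w^2-x^2)+xw^3+w^4(1-x+xw).$$

For $w\le x$ this is at least $(w-x)^2$. For $w>x$ we have

$$x(w^2-x^2)\le2xw(w-x)\le\tfrac23(w-x)^2+\tfrac32x^2w^2.$$

In this case $x(1-w)\le\frac14$, so $xw^3+w^4(1-x+xw)\ge\frac74x^2w^2$. The expression is therefore at least $(w-x)^2/3$. ∎

**Theorem 3.** *If $s$ is admissible for a junction, then $h''(s)\le-10^{-8}\,t_q^{-5}$.*

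*Proof.* Put $x_j=c_j/t_j$. For $0\le j<q$ put

$$y_j=\frac{c_{j+1}}{t_j},\qquad \Delta_j=y_j-x_j,\qquad u_j=\frac{r_{j+1}}{(1+\Delta_j)t_j^2},\qquad e_j=\frac{r_j}{t_j^2}-u_j.$$

Note that $1+\Delta_j>0$ and $x_{j+1}=y_j/(1+y_j)$. By (2), the condition on moves by one place says that $e_j\ge0$. Also

$$\frac{r_{j+1}}{t_{j+1}^2}=u_j\frac{1+\Delta_j}{(1+y_j)^2}=u_j(1-x_j+x_jx_{j+1})(1-x_{j+1}).\tag{4}$$

Hence $u_0\ge\dots\ge u_{q-1}\ge r_q/t_q^2\ge t_q^{-3}$.

By (3), $h=\sum_{j<q}(\Psi_j(t_j)-\Psi_{j+1}(t_j))$. Therefore $-h''=\sum_{j<q}g_j$, where

$$g_j=e_jH(x_j)+u_j\bigl(H(x_j)-(1+\Delta_j)H(y_j)\bigr).$$

A single $g_j$ can be negative, so we have to estimate the sum.

Let $\xi=1/250$, so that $x_0\le\xi/2$. Let $i$ be the least index with $x_{i+1}>\xi$. If there is none, let $i=q-1$. Define the nonnegative numbers

$$\mu_j=0.9e_j+0.4u_j\min(\Delta_j,0)^2,\qquad \nu_j=u_jy_j\max(\Delta_j,0).$$

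*(1) The terms with $j<i$.* Here $x_j,y_j\le2\xi$, and

$$H(x_j)-(1+\Delta_j)H(y_j)=-\int_{x_j}^{y_j}\bigl(H(w)+H'(w)+(w-x_j)H'(w)\bigr)\,dw.$$

By Lemma 2, this is at least $0.4\Delta_j^2$ if $\Delta_j\le0$, and at least $-y_j^2\Delta_j$ if $\Delta_j>0$. Thus

$$g_j\ge\mu_j-2\xi\nu_j\qquad(j<i).\tag{5}$$

*(2) Moves by two places.* We claim that

$$\mu_j+\mu_{j+1}\ge\nu_j/15\qquad(j<i).\tag{6}$$

We may assume $\Delta=\Delta_j>0$. Write $y=y_j$ and $z=c_{j+2}/t_j$. Then $\Delta\le y\le0.1$ and $\Delta_{j+1}=(z-y)/(1+y)$.

Suppose $z<y/2$. Then $\Delta_{j+1}\le-y/2.2$, and (4) gives $e_{j+1}+u_{j+1}\ge u_j/1.21$. Hence

$$\mu_{j+1}\ge0.4\Delta_{j+1}^2(e_{j+1}+u_{j+1})\ge u_jy^2/15\ge\nu_j/15.$$

Suppose $z\ge y/2$. Moving $A_j$ two places later does not help. Applying (2) twice, we get

$$\frac{y}{1+y}\Bigl(r_j-\frac{r_{j+1}}{1+\Delta}\Bigr)+\frac{z}{1+y+z}\Bigl(\frac{r_j}{1+y}-\frac{r_{j+2}}{1+\Delta+z}\Bigr)\ge0.$$

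Substitute

$$\frac{r_j}{t_j^2}=e_j+u_j,\qquad\frac{r_{j+1}}{t_j^2}=(1+\Delta)u_j,\qquad\frac{r_{j+2}}{t_j^2}=\frac{1+z}{1+y}\bigl((1+\Delta)u_j-(1+y)^2e_{j+1}\bigr).$$

The inequality becomes

$$\frac{(1+y)(y+z)}{z}\,e_j+\frac{(1+z)(1+y)^2}{1+\Delta+z}\,e_{j+1}\ge\frac{z\Delta}{1+\Delta+z}\,u_j.$$

The left side is at most $3.3(e_j+e_{j+1})$, and the right side is at least $\nu_j/2.3$. This proves (6).

Let $M=\sum_{j\le i}\mu_j$. By (6), $\sum_{j<i}\nu_j\le30M$. Together with (5), this gives

$$\mu_i+\sum_{j<i}g_j\ge(1-60\xi)M\ge M/2.\tag{7}$$

*(3) The case where all $x_j\le\xi$.* Here $i=q-1$ and $g_i=\mu_i=0$, because the last two airplanes have the same type. So $-h''\ge M/2$. Choose $j<i$ such that $A_j$ and $A_{j+1}$ have different types. The data are integers, so:

- if $\Delta_j>0$, then $\nu_j\ge t_q^{-5}$;
- if $\Delta_j<0$, then $\mu_j\ge0.4t_q^{-5}$;
- if $\Delta_j=0$, then $e_j=(r_j-r_{j+1})/t_j^2\ge t_q^{-3}$.

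In each case $M\ge t_q^{-5}/15$, which suffices.

*(4) The case where $x_{i+1}>\xi$.* Put

$$Z_j=\sum_{l=j+1}^q\frac{2v_l}{t_l^3}+\frac{r_q}{t_q^2}H(x_q).$$

We show by backward induction that $Z_j\le r_j\Xi(x_j)/t_j^2$. For $j=q$ this is Lemma 2. For $j<q$, equation (4) and Lemma 3 give

$$Z_j\le\frac{r_{j+1}}{t_{j+1}^2}\bigl(2x_{j+1}+\Xi(x_{j+1})\bigr)\le u_j\Bigl(\Xi(x_j)-\frac{(x_{j+1}-x_j)^2}{6}\Bigr),\tag{8}$$

and $u_j\le r_j/t_j^2$ completes the induction.

By (3), $\sum_{j\ge i}g_j=(e_i+u_i)H(x_i)-Z_i$. Since $\Delta_i>0$, we have $\mu_i=0.9e_i$. So (8) and Lemma 2 yield

$$\sum_{j\ge i}g_j\ge\mu_i+u_i\Bigl(\frac{(\xi-x_i)^2}{6}-\xi^3\Bigr).$$

For $j<i$ we have $y_j\ge x_{j+1}$, and hence $\nu_j\ge u_i(x_{j+1}^2-x_j^2)/2$. Summing gives $M\ge u_i(x_i^2-x_0^2)/60$. Now (7) gives

$$-h''\ge u_i\Bigl(\frac{x_i^2-x_0^2}{120}+\frac{(\xi-x_i)^2}{6}-\xi^3\Bigr)\ge u_i\xi^2\Bigl(\frac1{126}-\frac1{480}-\frac1{250}\Bigr)\ge10^{-8}\,t_q^{-3}.$$

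The second inequality uses $x_0\le\xi/2$ and $x^2/120+(\xi-x)^2/6\ge\xi^2/126$. ∎

## 5 The CSA solves ARP in near-linear time beyond an inflection point

A *pattern* is a word from Lemma 1 in which every run is either marked long or given a length below $500$. There are $2^{O(k)}$ patterns. A pattern without long runs describes at most one order.

Suppose a pattern has $d\ge1$ long runs, with unknown lengths $z=(z_1,\dots,z_d)$. For $i<d$, form a junction from the last airplane of long run $i$, the short runs that follow it, and the first two airplanes of long run $i+1$. Let $h_i$ be its function. Let $s_i(z)$ be the cumulative rate at the end of long run $i$. This is an affine function of $z$ with integer coefficients.

The pattern and the total $W$ fix the start of the first long run and the end of the last one. By (3), every order with this pattern therefore has flight distance

$$S(z)=\text{const}+\sum_{i<d}h_i(s_i(z)).\tag{9}$$

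For a junction $A_0,\dots,A_q$, admissibility amounts to $O(q)$ polynomial inequalities of bounded degree in $s$. By isolating their real roots, we find in polynomial time $O(q)$ closed intervals with integer endpoints. They consist of admissible values with $t_q\le W$, and they cover all integer values of this kind.

**Definition 4.** A **cell** is given by a pattern and a choice of one such interval $J_i$ for each of its junctions. It is the polytope of all $z$ such that every $z_i\ge500$, every $s_i(z)\in J_i$, and the runs of each type $a$ have total length $n_a$.

The integer points of a cell are orders. The junctions of a pattern have $O(k)$ airplanes in total. So there are $\prod_iO(q_i)=2^{O(k)}$ choices of intervals, and $2^{O(k)}$ cells in all. In an optimal order every $s_i$ is admissible. Hence every optimal order with a long run lies in a cell.

Put $\eta=10^{-8}W^{-5}$. The next lemma uses a classical parity argument, as in [17].

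**Lemma 4.** *Let $z^*$ be an optimal order in a cell. If $z\ne z^*$ is an integer point of that cell and $z\equiv z^*\pmod2$, then $S(z)\le S(z^*)-\eta$.*

*Proof.* The midpoint $\bar z$ of $z$ and $z^*$ is an integer point of the cell. The two points have equal coordinate sums, so they first differ in some coordinate $i<d$. Then $|s_i(z)-s_i(z^*)|\ge2$. By (9) and Theorem 3,

$$S(z^*)\ge S(\bar z)\ge\tfrac12\bigl(S(z)+S(z^*)\bigr)+\eta/2.\qquad∎$$

The digamma function can be evaluated at a rational argument $x\ge1$ to $m$ bits in polynomial time: shift the argument by $m$ with the recurrence and use $O(m)$ terms of the Stirling series. Fix a deterministic procedure that, for an integer $s\in J_i$, returns an integer $\tilde h_i(s)$ within distance $1$ of $8k\,h_i(s)/\eta$.

By Theorem 3, the second differences of $\tilde h_i$ are at most $-8k+4<0$. Linear interpolation and linear continuation therefore extend $\tilde h_i$ to a concave function on $\mathbb R$. Put $\tilde S(z)=\sum_{i<d}\tilde h_i(s_i(z))$.

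> **Algorithm 1** (Concave Search Algorithm)
>
> **Step 1.** List all orders described by patterns without long runs. Then, for every cell and every residue class of $\mathbb Z^d$ modulo $2$ that meets it, add an integer point of the cell in that class that maximizes $\tilde S$.
>
> **Step 2.** Evaluate (1) for every listed order and return a best one.

**Theorem 4.** *Consider a fleet of $n$ airplanes of $k$ types, with $B$-bit data and multiplicities.*

1. *Step 1 lists $2^{O(k)}$ orders, each described by its runs, and every optimal order is among them. It takes deterministic time $k^{O(k)}B^{O(1)}$. A randomized version succeeds with probability at least $2/3$ in time $(\log2k)^{O(k)}B^{O(1)}$.*
2. *Step 2 returns an optimal order and its exact flight distance in time $2^{O(k)}\widetilde O(nB)$.*
3. *If an additive error $\varepsilon\in(0,1)$ is allowed, Step 2 takes time $2^{O(k)}(B+\log(1/\varepsilon))^{O(1)}$.*

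*Proof.* (1) Since $d<2k$, the list has $2^{O(k)}$ entries. Let $z^*$ be an optimal order in a cell, and let $z$ be another point of that cell in the same residue class. Each value of $\tilde S$ has rounding error less than $2k$. Lemma 4 gives $\tilde S(z^*)-\tilde S(z)\ge8k-4k>0$. So $z^*$ is the unique maximizer in its class, and it is listed.

To maximize $\tilde S$, use binary search on an integer threshold $\tau$, which has polynomially many bits. Write the cell as a system of inequalities with integer coefficients and add $\tilde S(z)\ge\tau$. Relax every inequality by $1/2$, which does not change the integer solutions. The resulting convex set lies in a ball of radius $O(n)$. It has an exact polynomial-time separation oracle, because values and slopes of each $\tilde h_i$ come from two evaluations. If it contains an integer point, that point is interior, so the set is a convex body.

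Substitute $z=z^0+2z'$ to fix the residue class. Run the algorithm of Theorem 2 up to its time bound and check any point that it returns. This gives the deterministic bound. In the randomized version the errors are one-sided, and $O(k+\log B)$ repetitions of each call suffice.

(2) The sum (1) has $n$ fractions with $O(B+\log k)$ bits each. Adding them along a balanced tree with fast multiplication takes time $\widetilde O(nB)$. So does comparing two such sums.

(3) By (3), a listed order can be evaluated to within $\varepsilon/2$ from $O(k)$ digamma values. ∎

**Corollary 1.** *There is an absolute constant $C$ such that, with $N=k^{Ck}$, CSA solves every instance with $k$ types and $n\ge N$ exactly in time $n^{1+o(1)}B^{O(1)}$. The term $o(1)$ tends to zero as $n\to\infty$, uniformly in $k$.*

*In particular, suppose that all single flight distances lie in $[r_{\min},r_{\max}]$, and that those of non-identical airplanes differ by at least $\delta$. Then $N$ can be taken to depend only on $(r_{\max}-r_{\min})/\delta$.*

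*Proof.* For large $C$, Step 1 takes time at most $NB^{O(1)}$. The bound $k^k\le n$ implies $k=O(\log n/\log\log n)$, so $2^{O(k)}=n^{o(1)}$. Under the last assumption, $k\le1+(r_{\max}-r_{\min})/\delta$. ∎

## 6 Limits of efficient computability for ARP

Call $c$, $v$ and $r$ the three *attributes* of an airplane. Any two of them determine its type. By Theorem 4, ARP is therefore FPT when the numbers of distinct values of two attributes are taken together as the parameter. We now show that one attribute is not enough. Auxiliary symbols in this section are independent of those in Sections 4 and 5.

### 6.1 A quadratic sequencing problem

A *quadratic instance* consists of jobs with positive rational lengths $p_j$ and rational polynomials $f_j(t)=(p_j-1)t^2+\beta_jt+\beta_j'$. An order places the jobs on consecutive intervals $I_j$, starting at $0$. Its cost is $Q_\pi=\sum_j\int_{I_j}f_j$.

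The expansion in the next lemma is due to Harks [7]. We add the freedom to prescribe an attribute.

**Lemma 5.** *Given a quadratic instance, a rational $\zeta>0$ and an attribute, one can construct in polynomial time rationals $C_1$ and $C_2>0$ and a fleet with one airplane per job and one extra airplane, such that:*

1. *the extra airplane is first in every optimal order;*
2. *$|C_1-C_2S_\pi-Q_\pi|\le\zeta$ for every order in which it is first;*
3. *jobs of equal length give airplanes that agree in the attribute, and identical jobs give identical airplanes.*

*Proof.* Let $b_j=(p_j^2+\beta_j)/2$. Adding $t^2$ to every $f_j$ changes $Q_\pi$ by a constant. Hence $Q_\pi=\text{const}+\sum_j(p_j^2s_j^2+2b_jp_js_j)$, where $s_j$ is the start of job $j$.

For a small rational $\theta>0$, let $c_j=\theta\tilde p_j$ and $v_j=r_jc_j$, with $r_j$ and $\tilde p_j$ chosen as follows.

| attribute | $r_j$ | $\tilde p_j$ |
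|---|---|---|
| $c$ | $1+\theta p_j+\theta^2b_j$ | $p_j$ |
| $r$ | $1+\theta p_j$ | $p_j-\theta b_j$ |
| $v$ | $1+\theta p_j+\theta^2b_j$ | $p_j(1+\theta p_j)/r_j$ |

This gives (3). In each case $\tilde p_j=p_j+O(\theta)$ and $r_j=1+\theta\tilde p_j+\theta^2b_j+O(\theta^3)$.

The extra airplane has rate $1$ and volume greater than $(1+1/\min_jc_j)\sum_jr_j$. If it is not first, it loses more than all the others can contribute. This gives (1).

Now let it be first. Use the lengths $\tilde p_j$, and write $p$, $s$ and $e=s+p$ for the length, start and end of job $j$. Airplane $j$ contributes

$$\frac{\theta p\,r_j}{1+\theta e}=\theta p\Bigl(r_j-\theta p-\theta s+\theta^2se-\theta^3(se^2+b_je)\Bigr)+O(\theta^5).$$

We have the identities

$$2ps=e^2-s^2-p^2,\qquad 3pse=e^3-s^3-p^3,\qquad 4pse^2-2p^2s^2=e^4-s^4-p^4.$$

Their sums over all jobs telescope and do not depend on the order. Hence $S_\pi=\text{const}-\frac12\theta^4Q_\pi+O(\theta^5)$.

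The implied constants are polynomial in the number of jobs and the magnitudes of the data. So a $\theta$ with polynomially many bits gives (2), with $C_2=2\theta^{-4}$ and with $C_1$ computed from any one order. Finally, scale the volumes and rates to integers. ∎

### 6.2 A gadget with two job lengths

For a finite union of intervals $U$ and a point $\tau$, put

$$X(U,\tau)=\int_U(t-\tau)^2\,dt-|U|^3/12.$$

If $U$ is an interval with midpoint $z$, then $X(U,\tau)=|U|(z-\tau)^2$. Suppose that $|U|=|V|$, that $|t-\tau|\le\rho$ on $V\setminus U$, and that $|t-\tau|\ge\rho$ on $U\setminus V$. Then

$$X(U,\tau)-X(V,\tau)=\int_{U\triangle V}\bigl|(t-\tau)^2-\rho^2\bigr|\,dt.\tag{10}$$

Taking $V$ to be an interval centered at $\tau$ shows that $X\ge0$.

Fix a positive integer $F$, and put $u=100(F+1)$ and $\ell=16u^2$. A *gadget* consists of $14u$ jobs of length $u$ and $u$ *markers* of length $2u$. Its total length is $\ell$.

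**Lemma 6.** *Let $\alpha\in[u-2,u-1]$ be rational. Let $\chi:\mathbb Z\to[-1,1]$ take rational values and equal $1$ outside $\{0,\dots,F\}$. In time polynomial in $F$ and the length of these data, one can compute rationals $K\le u^5-1$ and $\tau_0,\dots,\tau_u\in[-\ell,\ell]$ with the following property.*

*Place the jobs of a gadget on nonoverlapping intervals with integer endpoints. Let $U$ be their union, let $I_j$ be the interval of marker $j$, and put*

$$G=\alpha X(U,\tau_0)+u\sum_{j=1}^uX(I_j,\tau_j).$$

*If $U=[z-\ell/2,z+\ell/2]$ with $z\in\{0,\dots,F\}$, the least possible value of $G$ is $K+\chi(z)$. For every other $U$, we have $G\ge K+1$.*

*Proof.* Let $\omega=1+8\alpha/u\in[8,9]$, and for $z\in\mathbb Z$ let

$$y_z=\omega(2z+1)-\frac{\chi(z+1)-\chi(z)}{2u^3}.$$

Then $y_{z+1}-y_z\ge2$, and $|y_z|\le u$ for $-1\le z\le F$. Write $[y]_m$ for the point of $[-m,m]$ nearest to $y$.

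For $1\le j\le u$, the sequence $z\mapsto[y_z-(2j-u-1)]_1$ rises from $-1$ to $1$ with at most one intermediate value. It therefore equals $|z+1-\theta_j|-|z-\theta_j|$ for some rational $\theta_j$. Since $\omega\ge8$, we have $|\theta_j|\le u/16+1\le u/10$. These $u$ sequences sum to $[y_z]_u$.

Put $\tau_0=-\sum_j\theta_j/(8\alpha)$, so that $|\tau_0|\le u/50$. For $j\ge1$ put $\tau_j=3uj+\theta_j-u/2$. Define

$$\Phi(z)=\alpha\ell(z-\tau_0)^2+2u^2\sum_j\bigl(u/2-|z-\theta_j|\bigr)^2=2u^3\Bigl(\omega z^2-\sum_j|z-\theta_j|\Bigr)+\text{const}.$$

The increment of $\Phi-\chi$ from $z$ to $z+1$ is $2u^3(y_z-[y_z]_u)$. It is nonpositive for $z<0$, zero for $0\le z\le F$, and nonnegative for $z>F$. With $K=\Phi(0)-\chi(0)$, we get $\Phi\ge K+\chi$ on $\mathbb Z$, with equality on $\{0,\dots,F\}$. The first formula for $\Phi$ gives $K+1\le u^5$.

Let $J=[-\ell/4,\ell/4]$. If $U$ misses a unit interval of $J$, then (10) gives $G\ge\alpha\ell^2/8\ge u^5\ge K+1$. So assume $J\subseteq U$. In the component of $U$ containing $J$, all job endpoints are congruent modulo $u$ to an integer $z$ with $|z-\tau_0|\le u/2$.

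We have $|z-\theta_j|\le u$. If marker $j$ lies in that component, its midpoint is congruent to $z$ and so has distance at least $\bigl|u/2-|z-\theta_j|\bigr|$ from $\tau_j$. If it lies elsewhere, the distance is at least $u^2$, which is larger.

Slide the other components inwards until they form one interval. If anything moves, $\alpha X(U,\tau_0)$ decreases by at least $2$. The resulting midpoint $z'$ is congruent to $z$ modulo $u$, so $|z'-\tau_0|\ge|z-\tau_0|$. Thus $G\ge\Phi(z)\ge K+\chi(z)$.

If $z\notin\{0,\dots,F\}$, this bound is $K+1$. If $z\in\{0,\dots,F\}$, then $|z-\tau_0|\le0.03u$, so $z'\ne z$ also costs at least $2$ more. Hence $G\ge K+1$ unless $U=[z-\ell/2,z+\ell/2]$.

For that $U$, center marker $j$ at $3uj+z$ if $z\le\theta_j$, and at $3uj+z-u$ otherwise. The markers do not overlap, and the other jobs fill the gaps. This placement attains $\Phi(z)$. ∎

### 6.3 Lower bounds

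**Theorem 5.** *Fix one of the three attributes, and let $\kappa$ be its number of distinct values in an ARP instance $I$ that lists every airplane with binary data. Then ARP can be solved in time $(n+1)^\kappa|I|^{O(1)}$. Deciding whether a given distance can be reached is W[1]-hard in $\kappa$. Under ETH it cannot be decided in time $f(\kappa)|I|^{o(\kappa/\log\kappa)}$ for any computable $f$.*

*Proof.* If two different types agree in an attribute, one of their factors $\varphi$ exceeds the other for all $t\ge0$. Theorem 1 then forces their relative order. So the fleet splits into $\kappa$ chains, and dynamic programming over the prefixes of the chains gives the upper bound.

*(1) The source problem.* In Partitioned Subgraph Isomorphism we are given a graph with $e$ edges and no isolated vertices. Each vertex $i$ must receive a value $z_i\in\{0,\dots,D-1\}$, and each edge has a list of allowed pairs. The problem is W[1]-hard in $e$, since it contains Clique. Marx [18] proved that under ETH it has no $f(e)D^{o(e/\log e)}$ algorithm.

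For each edge $ij$, add a variable $z_{ij}\in\{D^2-1-Dx-y:(x,y)\text{ allowed}\}$ and the equation $Dz_i+z_j+z_{ij}=D^2-1$. The left sides lie in $[0,2D^2)$. Multiplying the equations by distinct powers of $2D^2$ and adding gives the equivalent problem

$$\sum_{a=1}^m\gamma_az_a=\Gamma,\qquad z_a\in R_a\subseteq\{0,\dots,F\}.\tag{11}$$

Here $m\le3e$, $F=D^2$, and the $\gamma_a$ are positive integers.

*(2) The construction.* Put $\sigma_a=\gamma_1+\dots+\gamma_a$, $\eta=1/(8m\sigma_m\ell^2)$ and $\epsilon=\eta/P$, where $P$ is a large integer. Below, $O(\cdot)$ hides factors that are independent of $P$ and have polynomially many bits. So a $P$ with polynomially many bits makes every term $O(\epsilon)$ smaller than $\eta^2/8$.

The jobs are:

- $2F$ *fillers of class $a$*, of length $1+\epsilon\sigma_a$, for each $0\le a\le m$;
- $m$ gadgets;
- one *separator* of length $P$, whose interval we denote by $I_*$.

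For $1\le a\le m$, let $U_a$ be the set occupied by the separator, the fillers of classes at least $a$, and the gadgets with index greater than $a$. Its measure $\ell_a\in[P,2P]$ does not depend on the order. Put

$$\lambda_a=\epsilon\gamma_a\ell_a,\qquad D_a=aF+(a-\tfrac12)\ell,\qquad E_a=D_a+\ell/4+\ell_a/2.$$

Let $\chi_a(z)=-\lambda_a(z+\ell/4)^2$ for $z\in R_a$, and $\chi_a(z)=1$ otherwise. Then $\chi_a\ge-1/(4m)$. Apply Lemma 6 to gadget $a$ with $\chi_a$ and $\alpha=u-1-\epsilon\sigma_{a-1}$, and translate all its points $\tau_j$ by $D_a$. This gives a cost $G_a$ and a constant $K_a$. Let $K=\sum_aK_a$ and

$$Z=(m+1)F+m\ell+\epsilon\Bigl(F\sum_a(m-a+1)\gamma_a-\Gamma\Bigr),$$

$$Q=\sum_aG_a+\sum_a\epsilon\gamma_aX(U_a,E_a)+(P-1-\epsilon\sigma_m)\,X(I_*,Z+P/2).$$

For every job, the coefficients of the terms that contain it add up to its length minus $1$. So $Q$ is the cost of a quadratic instance. It has polynomially many jobs and $m+4$ distinct lengths.

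*Rounding* an order means giving every filler length $1$. This moves each job by $O(\epsilon)$.

*(3) If (11) has a solution, some order has $Q\le K+\eta^2/8$.* Put $z_0=z_{m+1}=0$. For $a=0,\dots,m$, place $F+z_{a+1}-z_a$ fillers of class $a$, followed by gadget $a+1$, or by the separator if $a=m$. Then place the remaining fillers by decreasing class.

After rounding, gadget $a$ is centered at $D_a+z_a$. Its best internal order gives $G_a=K_a+\chi_a(z_a)+O(\epsilon)$. The set $U_a$ is an interval that begins at the end of gadget $a$, so its term equals $-\chi_a(z_a)+O(\epsilon)$. Exactly $(m-a+1)F-z_a$ fillers of classes at least $a$ precede the separator, so the separator starts at $Z$. Hence $Q=K+O(\epsilon)$.

*(4) If some order has $Q\le K+\eta^2/4$, then (11) has a solution.* All terms of $Q$ are nonnegative. So all gadget jobs lie within $O(1)$ of the origin, and rounding changes each $G_a$ by $O(\epsilon)$. After rounding, $G_a\ge K_a-1/(4m)$ for all $a$, so no $G_a$ can reach $K_a+1$. By Lemma 6, gadget $a$ is contiguous and has rounded center $D_a+z_a$ with $z_a\in R_a$. Moreover,

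$$G_a\ge K_a+\chi_a(z_a)-O(\epsilon).$$

Let $V_a$ be the interval of length $\ell_a$ that begins at the end of gadget $a$. Then $\epsilon\gamma_aX(V_a,E_a)=-\chi_a(z_a)+O(\epsilon)$. The point of $V_a$ farthest from $E_a$ is its right end, at distance

$$\rho=\ell_a/2+\ell/4+z_a+O(\epsilon).$$

All points to the left of gadget $a$ are at distance at least $\ell_a/2+3\ell/4-z_a-O(\epsilon)>\rho$ from $E_a$. Since $U_a$ avoids gadget $a$, identity (10) applies, and $X(U_a,E_a)\ge X(V_a,E_a)$.

Suppose $U_a\ne V_a$. Then either a job of $U_a$ precedes gadget $a$, or a job outside $U_a$ lies between gadget $a$ and the last job of $U_a$. In both cases $U_a\setminus V_a$ contains a unit interval. So the difference in (10) is at least $\rho\ge P/2$. This gives $Q\ge K+\eta/2-O(\epsilon)$, a contradiction. Hence $U_a=V_a$ for all $a$.

The separator term is therefore less than $\eta^2/2$. If the separator starts at $s$, this term is at least $P^2(s-Z)^2/2$. So $|s-Z|<\epsilon$, and the rounded start of the separator is $(m+1)F+m\ell$.

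The jobs between gadget $a$ and the separator are the later gadgets and exactly those fillers of classes at least $a$ that precede the separator. Comparing rounded positions shows that there are $(m-a+1)F-z_a$ such fillers. Consequently $s-Z=\epsilon(\Gamma-\sum_a\gamma_az_a)$, and (11) holds.

Finally, apply Lemma 5 with $\zeta=\eta^2/20$. The two cases are separated by a computable distance threshold, and the fleet has $\kappa\le m+5\le3e+5$. ∎

The dependence on $k$ in Theorem 4 is also tied to integer programming.

**Theorem 6.** *Suppose that a list containing an optimal order, with orders described by their runs, can be computed in time $T(k)B^{O(1)}$, where $T$ is nondecreasing. Then feasibility of any system $Ax=b$, $0\le x_a\le n_a$, in $m$ integer variables can be decided in time $T(m+2)$ times a polynomial in its binary length.*

*Proof.* Combine the equations into one by using powers of a large base. Complement the variables with negative coefficients and delete those with zero coefficients. This gives $\sum_a\gamma_ax_a=\Gamma$ with all $\gamma_a>0$.

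As in [7], take $n_a$ jobs of length $\gamma_a$ and a separator of length $P$, and let $f_j(t)=(p_j-1)(t-\Gamma-P/2)^2$. The midpoint of every job other than the separator is at distance $P/2+O(1)$ from $\Gamma+P/2$. If $x_a$ jobs of kind $a$ precede the separator, then

$$Q=\text{const}+P(P-1)\Bigl(\sum_a\gamma_ax_a-\Gamma\Bigr)^2+O(P).$$

For a large $P$ with polynomially many bits, every order within $2$ of the minimum solves the equation, if it is solvable.

Build the fleet of Lemma 5 with $\zeta=1$. The number $\theta$ has polynomially many bits even when the multiplicities are binary, and $C_1$ is not needed. The fleet has at most $m+2$ types. Test the vector $x$ of every listed order. ∎

## 7 Numerical illustration

### 7.1 Example 1

Take $n-1\ge7$ airplanes with $(v,c)=(1,1)$ and one with $(v,c)=(9,4)$. Let $S(s)$ be the flight distance when $s$ small airplanes precede the large one. By (2),

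$$S(s+1)-S(s)=\frac{7-5s}{(s+1)(s+4)(s+5)}.$$

| $s$ | 0 | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|---|
| $S(s+1)-S(s)$ | 0.3500 | 0.0333 | −0.0238 | −0.0357 | −0.0361 | −0.0333 | −0.0299 |

The increments decrease around the optimum $s=2$ and increase again after $s=4$. So the flight distance fails to be concave even for two types, which is why CSA works cell by cell.

### 7.2 Example 2

Take $m$ airplanes with rate $a$ for each $1\le a<k$, and let $T$ be their total rate. Add one airplane with rate $T+1$. Give every airplane the volume $v=c(c+T)$. Then $\varphi(t)=(c+T)/(c+t)$ decreases in $c$ for $t<T$ and increases in $c$ for $t>T$.

Hence every order whose rates rise up to the large airplane and then fall is a sequential feasible solution. There are $(m+1)^{k-1}\ge(n/k)^{k-1}$ such orders, even after identifying identical airplanes. SSA must inspect all of them, whereas the list of CSA is bounded independently of $m$.

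## 8 Conclusion

We proved that ARP has an inflection point that depends only on the number of airplane types. Beyond it, CSA finds an optimal order in time nearly linear in the number of airplanes. The reason is that stability under moves by one or two places forces concavity between long runs. Bounding the number of values of any two attributes makes ARP fixed-parameter tractable, while bounding only one leaves it W[1]-hard.

The constants in CSA are large, and we make no claim about its practical speed. We leave open whether the exact comparison in Step 2, which is a comparison of weighted harmonic sums, can be done in time polynomial in $B$ for fixed $k$.
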